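# The Download Cost of Private Learning with Public Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** In private learning with public features, each training example points to a row of a public $m\times p$ matrix, and the pointer is secret. The sufficient statistics method of Krichene et al. (2023) never shows this matrix to the holders of the private data. Its excess risk grows as $\sqrt m$, whereas a learner holding both inputs achieves $\sqrt p$. We ask how many bits about the matrix the private side must download to do better. For linear encoders of constant output dimension under quadratic loss, we show that the optimal excess risk with $C$ bits is $\epsilon^{-1}\min\{\sqrt m,\ mp^2/C\}$, up to logarithmic factors, until $C$ reaches a constant fraction of $mp$. The lower bound allows unlimited upload and interaction, and one round trip attains it. In particular, when $p\ge\sqrt m$, downloading nothing is essentially as good as downloading a small constant number of bits for every entry of the matrix.

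## 1 Introduction

Recommendation data is a join of two tables. One describes the items and is public. The other records who interacted with which item, and is to be protected with differential privacy (DP) (Dwork et al., 2006). Krichene et al. (2023) formalized this setting and proposed Sufficient Statistics Perturbation (SSP): release two noisy statistics per item, then fit the item encoder to them.

They point out an advantage and a limitation. In a federated system, SSP spares the clients from downloading the item features. On the other hand, its error grows with the number of items. With $m$ items, $p$ features and output dimension $d$, their analysis gives excess risk of order $\sqrt{md}/\epsilon$, while noisy gradient descent gives $\sqrt{pd}/\epsilon$. The latter is much smaller for a large catalogue with a moderate number of features.

Can one keep the advantage and remove the limitation? The private side cannot simply request the rows it needs, because the request would reveal them. It could, however, receive sketches, sampled rows, or the predictions of the current model over many rounds. We show that the advantage and the limitation cannot be separated, and we determine the trade-off between them.

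### 1.1 Contributions

1. We prove that any private protocol that downloads $C\le c\,mp$ bits has excess risk $\Omega(\epsilon^{-1}\min\{\sqrt{md},\ mp^2d/C\})$, where $c$ is an absolute constant (Theorem 1). Hence SSP is optimal, up to a factor $O(\sqrt{\log 1/\delta})$, among all protocols with $C\le\min\{c\,mp,\ p^2\sqrt{md}\}$.
2. We give a protocol with one round trip that matches the other branch of the bound, up to logarithmic factors, for constant $d$ (Theorem 3). With $O(mp\log m)$ bits the risk falls to the centralized rate (Theorem 2).
3. We derive the lower bound from a variance inequality for protocols in which one party is limited by privacy and the other by communication (Proposition 1). It also applies to the hinge loss and to linear queries (Corollary 1).

### 1.2 Related Work

**Learning with public features.** Per-item statistics are used for private matrix completion by Chien et al. (2021), and are combined with public features by Curmei et al. (2023) and Krichene et al. (2023). Lower bounds in the centralized model (Bassily et al., 2014) cannot explain a $\sqrt m$ dependence when $m\gg p$, since $\sqrt p$ is achievable there.

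**Two-party privacy.** The closest lower bound is that of McGregor et al. (2010), refined by Haitner et al. (2022): a private protocol for the inner product of two $m$-bit vectors has error $\tilde\Omega(\sqrt m)$. Their extractor argument needs only high min-entropy from one party, so we regard the case $p=1$ of Corollary 1(b) as essentially theirs. Auddy et al. (2026) give minimax rates for vertically partitioned regression in which both parties are private and each block of samples is used for two messages. Our server has no privacy constraint, may reveal $\Omega(p)$ bits about every row, and may interact without restriction.

**Communication.** Hadar et al. (2019) determine the interactive communication needed to estimate a correlation, and Rahmani et al. (2024) study covariance matrices. These bounds charge for the messages of both parties. Without privacy, our task needs no download at all. Lower bounds for differentially private retrieval (Patel et al., 2019) concern fetching a specified record, which a learner need not do.

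**Techniques.** Comparing two second-moment matrices on a rectangle, as Proposition 1 does, is related to Vidick's (2012) approach to Gap-Hamming. The integration by parts in Theorem 1 is the usual step in score attacks (Cai et al., 2023). The weights in Algorithm 1 draw on private preconditioning (Kamath et al., 2019) and information-weighted regression (Chen et al., 2025).

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The positive part of a number or symmetric matrix $P$ is $P_+$. The symbol $\mathcal N^d$ stands for a fresh standard Gaussian vector, and $\mathcal N^{d\times d}$ for a fresh symmetric matrix with independent standard Gaussian entries on and above the diagonal. Mutual information is in nats.

## 2 Problem Formulation

### 2.1 Data and Loss

The public matrix $X\in\mathbb R^{m\times p}$ has rows $x_j$ with $\|x_j\|\le1$. The private data set $\mathcal D$ has at most $D$ examples $(j_i,u_i,y_i)$. Here $j_i\in[m]$ is an item, $u_i\in\mathbb R^d$ is a frozen user embedding with $\|u_i\|\le 1$, and $y_i\in[-1,1]$ is a label. Neighboring data sets differ by the presence of one example. The goal is to minimize

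$$\mathcal L(\theta)=\frac12\sum_i\big(x_{j_i}^\top\theta u_i-y_i\big)^2\qquad\text{over}\qquad\Theta=\{\theta\in\mathbb R^{p\times d}:\|\theta\|_F\le1\}.$$

This is the linear encoder problem of Krichene et al., restricted to the unit ball. The ball lies in their feasible set for every $X$, so the private side knows the constraint without knowing $X$.

Let $\Omega_j=\{i:j_i=j\}$. The sufficient statistics of item $j$ are $A_j=\sum_{i\in\Omega_j}u_iu_i^\top$ and $b_j=\sum_{i\in\Omega_j}y_iu_i$. We sometimes view $\theta$ as a vector in $\mathbb R^{pd}$, so that $x^\top\theta u=\langle\theta,x\otimes u\rangle$.

### 2.2 Protocols with a Download Budget

**Definition 1.** A *server* holds $X$ and a *curator* holds $\mathcal D$. They share random coins, and the curator also has private coins. They exchange finitely many messages, and the history determines who speaks next. The server sends at most $C$ bits in total, while the curator's messages are unrestricted. The transcript $\Pi$ consists of the shared coins and all messages. The server outputs $\hat\theta(X,\Pi)\in\Theta$. The protocol is $(\epsilon,\delta)$-DP if $\mathcal D\mapsto\Pi$ is $(\epsilon,\delta)$-DP for every $X$.

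Taking the infimum over these protocols, we define

$$R(C)=\inf\ \sup_{X,\mathcal D}\ \Big(\mathbb E\,\mathcal L(\hat\theta)-\min_\Theta\mathcal L\Big).$$

**Remark 1 (Scope).** The curator stands for all clients together with a trusted aggregator, so our lower bounds also cover systems with less trust. Private coins for the server would add nothing, since sharing them does not change its view. The case $C=0$ includes every release computed before the features are chosen.

## 3 Private Training under a Download Budget

Throughout, $0<\epsilon\le1$ and $\rho=\sqrt{8\log(1/\delta)}/\epsilon$. Appendix A contains the proofs.

### 3.1 A Variance Inequality

A gradient of $\mathcal L$ is the product of the public matrix with private residuals. Our main tool bounds how much of such a product a transcript can reveal. Below, $Z$ plays the role of the features, $S$ of the residuals, and $V$ of the transcript.

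**Proposition 1.** *Let $Z\in\mathbb R^{m\times p}$ have independent rows with $\|z_j\|\le1$ and $\mathbb Ee^{\langle a,z_j\rangle}\le e^{\|a\|^2/p}$ for all $a$. Let $S\in\mathbb R^m$ be independent of $Z$, with independent, centered, bounded entries. Suppose $Z$ and $S$ are also independent given $V$. For $\nu>0$, put*

$$q=\sum_j\mathbb E\big[\mathbb E[S_j\mid V,S_{-j}]^2\big]+\sum_j\mathbb E\big(\mathbb E[S_j^2\mid V]-\nu\big)_+.$$

*Then*

$$\mathbb E\big\|Z^\top\mathbb E[S\mid V]\big\|^2\le 11\,q+16\,\nu\,\frac{I(Z;V)}p.$$

Privacy controls $q$, which measures what is learned about the items one at a time. The second term says that $C$ bits, however they are chosen, are worth about as much as $C/p$ complete rows. It is essential that the two terms add. A bound with a cross term would leave room for interaction to combine the two resources.

### 3.2 Lower Bound

**Theorem 1.** *Let $c=10^{-7}$. Suppose $m\ge1/c$, $p\ge2$, $D\ge md/\epsilon$ and $\delta\le c\epsilon/\sqrt m$. For every $0\le C\le c\,mp$,*

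$$R(C)=\Omega\left(\frac1\epsilon\min\Big\{\sqrt{md},\ \frac{mp^2d}{C}\Big\}\right),$$

*with an absolute implied constant.*

In the hard instances, only a small fraction of the items carry information about a given column of $\theta$. Privacy keeps the server from learning which ones, so most of the download is spent on the others. The proof uses privacy only to hide whether a row appears in the data, which is the protection that distinguishes this setting from label DP.

### 3.3 Algorithms

For per-item statistics $(\hat A_j,\hat b_j)$ and a matrix $X'$, define

$$\hat{\mathcal L}_{X'}(\theta)=\sum_j\Big(\tfrac12v_j^\top\hat A_jv_j-\hat b_j^\top v_j\Big),\qquad v_j=\theta^\top x'_j.$$

To send a row *at precision* $\beta\le 1$, the server rounds its entries toward zero to multiples of $\beta/\sqrt p$. The result satisfies $\|\tilde x_j\|\le1$ and $\|\tilde x_j-x_j\|\le\beta$. It is described by an integer vector of $\ell_1$ norm at most $p/\beta$, hence by $O(p\log(2/\beta))$ bits.

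Given rounded rows and weights $r_i\in[0,1]$, the curator can release *joined statistics*

$$\hat H=\sum_ir_i\tilde\psi_i\tilde\psi_i^\top+\sigma\mathcal N^{pd\times pd},\qquad\hat h=\sum_ir_iy_i\tilde\psi_i+\sigma\mathcal N^{pd},\qquad\tilde\psi_i=\tilde x_{j_i}\otimes u_i.\tag{1}$$

We write $\hat{\mathcal J}(\theta)=\frac12\theta^\top\hat H\theta-\hat h^\top\theta$.

**No rows.** The curator releases $\hat A_j=A_j+\sigma\mathcal N^{d\times d}$ and $\hat b_j=b_j+\sigma\mathcal N^d$ with $\sigma=\rho$. This is the SSP2 release of Krichene et al. The server minimizes $\hat{\mathcal L}_X$ over $\Theta$.

**All rows.** The server sends every row at precision $\beta$. The curator releases the SSP2 statistics and (1), with $r_i=1$ and $\sigma=\rho\sqrt2$. The server minimizes $\hat{\mathcal J}+\hat{\mathcal L}_X-\hat{\mathcal L}_{\tilde X}$ over $\Theta$.

**Some rows.** Sampling rows fails on popular items, since the sample may miss them. SSP fails on empty items, since it adds noise to all of them. Algorithm 1 combines the two methods. It starts each item with very little noise, and raises the noise only in directions where it finds data. This accounts for all but a few examples per item. The remaining examples are handled through the sampled rows.

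> **Algorithm 1: SSP with sampled rows**
>
> **Parameters:** number of rows $s\le m$, $\ g=\lceil m/s\rceil$, $\ \Lambda=\log_2(4mpdD)$, $\ T=\lceil d\Lambda\rceil+1$, $\ \sigma=\rho\sqrt{T+1}$, and $\tau=K_1\sigma T\sqrt{d\Lambda}$ for a large absolute constant $K_1$.
>
> 1. Split the items into $s$ groups of size $g$, padding with unused zero rows. The shared coins select a set $J$ with one uniform item from each group. The server sends these rows at precision $1/D$.
> 2. For each item $j$, the curator sets $M=I/m$ and $r_i=1$ for $i\in\Omega_j$. For $t=0,\dots,T-1$:
>    - Set $w_i=\min\{r_i,\ 1/(u_i^\top M^{-1}u_i)\}$ and $r_i\leftarrow r_i-w_i$ for $i\in\Omega_j$. Set $Q=2(I+M^{-1})^{-1}$.
>    - Release $\hat A_j^t=\sum_{i\in\Omega_j}w_iu_iu_i^\top+\sigma Q^{1/2}\mathcal N^{d\times d}Q^{1/2}$.
>    - Release $\hat b_j^t=\sum_{i\in\Omega_j}w_iy_iu_i+\sigma Q^{1/2}\mathcal N^d$.
>    - With $P=M^{-1/2}\hat A_j^tM^{-1/2}$, update $M\leftarrow M^{1/2}(I+P_+/\tau)M^{1/2}$.
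> 3. The curator releases (1), summed over examples with $j_i\in J$, using the final weights $r_i$.
> 4. The server sets $\hat A_j=\sum_t\hat A_j^t$ and $\hat b_j=\sum_t\hat b_j^t$, and minimizes $\hat{\mathcal L}_X+g\hat{\mathcal J}$ over $\Theta$.

Steps 2 and 3 form a single upload. In all three protocols the server minimizes a quadratic over a ball. This is a trust-region problem, and is efficiently solvable even when the quadratic is not convex.

### 3.4 Privacy and Utility Guarantees

In this subsection, $0<\delta\le1/3$.

**Theorem 2.** *The first two protocols are $(\epsilon,\delta)$-DP. Their excess risks are $O(\rho\sqrt{md})$ and $O(\rho\sqrt{pd}+\beta\rho\sqrt{md})$, respectively. In particular, $O(mp\log(2+m/p))$ bits suffice for excess risk $O(\rho\sqrt{pd})$.*

Theorem 2 is routine, and its first rate is the one Krichene et al. prove for their independent-noise variant. It fixes the two ends of the trade-off. The next result gives the middle.

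**Theorem 3.** *Algorithm 1 is $(\epsilon,\delta)$-DP, downloads $O(sp\Lambda)$ bits, and has excess risk $O(\rho\,pd^3\Lambda^3\,m/s)$. Consequently, for $C\le mp$,*

$$R(C)=O\left(\rho\min\Big\{\sqrt{md},\ \frac{mp^2d^3\Lambda^4}{C}\Big\}\right).$$

For constant $d$ and $p\le m$, Theorems 1–3 give the following picture, up to logarithmic factors in the risk.

| Download | Excess risk | Protocol |
|---|---|---|
| $C\le\min\{p^2\sqrt m,\ c\,mp\}$ | $\sqrt m/\epsilon$ | SSP2, no download |
| $p^2\sqrt m\le C\le c\,mp$ | $mp^2/(\epsilon C)$ | Algorithm 1 |
| $C\gtrsim mp\log(2+m/p)$ | at most $\sqrt p/\epsilon$ | all rows |

When $p\ge\sqrt m$, the middle regime is empty. In all cases, the last logarithmic factor of download lowers the risk by a factor of about $\min\{\sqrt p,\sqrt{m/p}\}$.

### 3.5 Other Consequences

The middle regime relies on the curvature of the quadratic loss. For the following tasks it is absent for every $p$.

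**Corollary 1.** *Assume the conditions of Theorem 1, but allow any $p\ge1$.*

*(a) Under the hinge loss $(1-y\,x^\top\theta u)_+$, every protocol has worst-case excess risk $\Omega(\sqrt{md}/\epsilon)$.*

*(b) Every protocol that estimates $\sum_iy_ix_{j_i}\in\mathbb R^p$ has worst-case expected squared error $\Omega(m/\epsilon^2)$.*

Part (b) concerns $p$ linear queries. A curator who knows them achieves error $O(\rho^2p)$. A curator who receives only $c\,mp$ bits about them can do essentially no better than release a noisy histogram.

**Remark 2 (User-level privacy).** Suppose each user has at most $h$ examples, on distinct items, and $m/h\ge1/c$ is an integer. Take an instance with $m/h$ items, repeat each row $h$ times, and turn each example into a user who rates all $h$ copies. This multiplies the loss by $h$. Theorem 1 then gives $\Omega(\sqrt{hmd}/\epsilon)$ whenever $C\le\min\{c\,mp/h,\ p^2\sqrt{md/h}\}$. SSP2 with the user-level noise $\sigma=\rho\sqrt h$ of Krichene et al. has risk $O(\rho\sqrt{hmd})$.

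## 4 Discussion

The dependence of SSP on the number of items is the price of keeping the catalogue on the server while hiding which rows are used. No other choice of statistics, and no amount of interaction, removes it.

The lower bound concerns information-theoretic DP. Under computational DP with an honest-but-curious server, the curator could upload $A_j,b_j$ under additively homomorphic encryption, and download the joined statistics as $O(p^2d^2)$ ciphertexts. The bound also assumes that clients have not obtained their rows by other means.

Our results are for linear encoders on the unit ball, and they leave two gaps. In the middle regime, the upper and lower bounds differ by $d^2$, apart from logarithms. We also do not determine the risk in the logarithmic window between $c\,mp$ and $mp\log(2+m/p)$ bits.

## A Proofs

### A.1 Proof of Proposition 1

Let $G$ be $ZZ^\top$ with its diagonal set to zero. Note that $G\succeq-I$.

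**An exponential moment.** We claim that every symmetric $M$ with $\|M\|\le p/16$ satisfies

$$\log\mathbb Ee^{\langle M,G\rangle}\le64\|M\|_F^2/p.\tag{2}$$

For a uniformly random subset $J\subseteq[m]$,

$$\langle M,G\rangle=4\,\mathbb E_J\sum_{j\in J,\,k\notin J}M_{jk}\langle z_j,z_k\rangle.$$

By Jensen's inequality, it suffices to treat a fixed $J$. The exponent is then linear in each row separately. Replacing the rows one at a time by $N(0,\frac2pI)$ vectors can therefore only increase the expectation.

For Gaussian rows the expectation equals $\prod_i(1-64s_i^2/p^2)^{-p/2}$, where $s_i$ are the singular values of the block $M_{J,J^c}$. Since $(1-x)^{-1/2}\le e^x$ on $[0,1/4]$, (2) follows.

**The posterior covariance.** In this paragraph all moments are conditional on $V$. Put

$$\Sigma=\operatorname{Cov}(S),\qquad\xi_j=S_j-\mathbb E[S_j\mid S_{-j}],\qquad t_j=\mathbb E\xi_j^2.$$

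Let $\gamma_j=\min\{1,\nu/t_j\}$ and $S'_j=S_j-\gamma_j\xi_j$. Since $\xi_j$ is orthogonal to every function of $S_{-j}$, we have $\operatorname{Cov}(\xi_j,S_k)=t_j\mathbf 1_{j=k}$. Hence

$$\Delta:=\operatorname{Cov}(S',S)=\Sigma-\operatorname{diag}(\min\{t_j,\nu\})\succeq-\nu I.$$

The same orthogonality gives

$$\mathbb E(S'_j)^2=\mathbb E\big[\mathbb E[S_j\mid S_{-j}]^2\big]+(1-\gamma_j)^2t_j\le\mathbb E\big[\mathbb E[S_j\mid S_{-j}]^2\big]+(\mathbb ES_j^2-\nu)_+.\tag{3}$$

Let $a$ be a unit eigenvector of $\Delta$ with eigenvalue $\lambda$. By Cauchy–Schwarz,

$$\lambda^2\le\operatorname{Var}(a^\top S')\,a^\top\Sigma a\le\operatorname{Var}(a^\top S')\,(\lambda+\nu).$$

Thus $\lambda^2\le2\nu\operatorname{Var}(a^\top S')$ if $|\lambda|\le\nu$, and $\lambda\le2\operatorname{Var}(a^\top S')$ if $\lambda>\nu$. Split $\Delta=\Delta_0+\Delta_1$ according to these two cases, so that $\|\Delta_0\|\le\nu$ and $\Delta_1\succeq0$.

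**Conclusion.** Summing over an eigenbasis, using (3), and averaging over $V$, we get

$$\mathbb E\|\Delta_0\|_F^2\le2\nu q,\qquad\mathbb E\operatorname{tr}\Delta_1\le2q.$$

Let $\bar S=\mathbb E[S\mid V]$. Unconditional independence gives $\mathbb E\langle G,SS^\top\rangle=0$. Conditional independence shows that this expectation also equals $\mathbb E\langle G,\bar S\bar S^\top+\Sigma\rangle$. Since $G$ has zero diagonal, $\langle G,\Sigma\rangle=\langle G,\Delta\rangle$. Therefore

$$\mathbb E\|Z^\top\bar S\|^2\le\mathbb E\|\bar S\|^2+\mathbb E\langle G,\bar S\bar S^\top\rangle=\mathbb E\|\bar S\|^2-\mathbb E\langle G,\Delta_1\rangle-\mathbb E\langle G,\Delta_0\rangle.$$

The first term is at most $q$, by Jensen's inequality. The second is at most $2q$, since $G\succeq-I$.

For the third, use the Donsker–Varadhan inequality $\mathbb E_Pf\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^f$. For each value of $V$, take $P=P_{Z\mid V}$, $P'=P_Z$ and $f=-\frac p{16\nu}\langle\Delta_0,G\rangle$. By (2),

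$$-\mathbb E\langle G,\Delta_0\rangle\le\frac{16\nu}pI(Z;V)+\frac4\nu\mathbb E\|\Delta_0\|_F^2\le\frac{16\nu}pI(Z;V)+8q.\qquad\blacksquare$$

### A.2 Proof of Theorem 1

Put $\phi=C/(mp)$, $\ k=\lfloor1/\epsilon\rfloor\ge1/(2\epsilon)$, and $\delta'=e\delta/\epsilon$.

**The instance.** Fix $\eta\in(0,1/2]$ and $\alpha\in\{0,\ 1/(2\sqrt d)\}$, and let $n=\eta m$. Draw $x_1,\dots,x_m$ and $\omega_1,\dots,\omega_d$ independently and uniformly from the unit sphere of $\mathbb R^p$. Let $\mu_{jl}=\alpha\langle x_j,\omega_l\rangle\in[-\frac12,\frac12]$. Given these, draw independent $Y_{jl}\in\{0,\pm1\}$ with

$$\Pr(Y_{jl}=\pm1)=\eta(1\pm\mu_{jl})/2.$$

For each nonzero $Y_{jl}$, put $k$ copies of $(j,e_l,Y_{jl})$ in $\mathcal D$, where $e_l$ is the $l$-th basis vector. There are at most $md/\epsilon$ examples. Writing $Y_l$ and $\theta_l$ for columns, define the gain

$$\mathcal G(\theta)=\frac{\mathcal L(0)-\mathcal L(\theta)}k=\langle\theta,X^\top Y\rangle-\frac12\sum_{j,l}|Y_{jl}|\langle x_j,\theta_l\rangle^2.$$

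The average excess risk is $k\,\mathbb E[\max_\Theta\mathcal G-\mathcal G(\hat\theta)]$.

Define $S^l_j=Y_{jl}/(1+Y_{jl}\mu_{jl})$. Let $Z^l=X$ if $\alpha=0$, and $Z^l=X(I-\omega_l\omega_l^\top)$ otherwise.

**Lemma 1.** *Let $F=300\,n(\eta+\phi+\delta')$. For every $l$ and every square-integrable $a=a(X,\Pi)\in\mathbb R^p$,*

$$\mathbb E\langle a,(Z^l)^\top S^l\rangle\le\sqrt{F\,\mathbb E\|a\|^2}.$$

*If $\alpha=0$, this also holds for $p=1$.*

*Proof.* Drop the superscript $l$. Let $W=\omega$ if $\alpha=0$, and $W=(\omega,X\omega_l)$ otherwise. We apply Proposition 1 conditionally on $W$, with $V=(Y_{-l},\Pi)$ and $\nu=24\eta$.

*Hypotheses.* Given $W$, the rows of $Z$ are independent. Each is uniform on a centered sphere of radius at most 1 in a subspace of dimension $p'\ge p/2$. Hence $\mathbb E[e^{\langle v,z_j\rangle}\mid W]\le e^{\|v\|^2/(2p')}\le e^{\|v\|^2/p}$.

Given $W$, the column $Y_l$ is independent of $(Z,Y_{-l})$. The $S_j$ are independent and centered, with $|S_j|\le2|Y_{jl}|$. The inputs of the two parties are thus independent given $(W,Y_{-l})$. Each message depends only on the history and its sender's input and coins, so the inputs remain independent given $(W,V)$. This is the rectangle property of protocols.

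*Information.* Given $Y$ and all the coins, $\Pi$ takes at most $2^C$ values. Given $(W,Y_{-l})$, the column $Y_l$ and the coins are independent of $Z$. Therefore $I(Z;\Pi\mid W,Y_{-l})\le C\log2$.

The KL divergence of the conditional law of $Y_{jl'}$ from its law at $\mu_{jl'}=0$ is at most $\eta\mu_{jl'}^2$. Summing gives $I(Z;Y_{-l}\mid W)\le nd\alpha^2/p$. So

$$16\nu\,I(Z;V\mid W)/p\le384\,\eta\,\big(C\log2+nd\alpha^2/p\big)/p\le267\,n\phi+24\,n\eta.$$

*Privacy.* Condition on $X$, on $\omega$, and on all entries of $Y$ except $Y_{jl}$. Let $\pi=\Pr(Y_{jl}\ne0\mid\Pi)$, so that $\mathbb E\pi=\eta$. Let $E$ be the set of transcripts with $\pi>6\eta$. Group privacy for $k$ examples gives

$$\mathbb E[\pi\mathbf 1_E]=\Pr(Y_{jl}\neq0,\ E)\le\eta\big(e\Pr(E\mid Y_{jl}=0)+\delta'\big)\le6\eta\Pr(E)+\eta\delta'.$$

Hence $\mathbb E(\pi-6\eta)_+\le\eta\delta'$ and $\mathbb E\pi^2\le6\eta^2+\eta\delta'$.

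Under the same conditioning, $|\mathbb E[S_j\mid\Pi]|\le2\pi$ and $\mathbb E[S_j^2\mid\Pi]\le4\pi$. The conditionings in the definition of $q$ are coarser, so Jensen's inequality gives $\mathbb Eq\le24\,n\eta+8\,n\delta'$.

Proposition 1 now yields $\mathbb E\|Z^\top\mathbb E[S\mid W,V]\|^2\le F$. The vector $a$ is a function of $(W,V,Z)$, and $\mathbb E[S\mid W,V,Z]=\mathbb E[S\mid W,V]$. The lemma follows by Cauchy–Schwarz. ∎

Since $\|\hat\theta\|_F\le1$, summing over columns gives

$$\sum_l\mathbb E\langle\hat\theta_l,(Z^l)^\top S^l\rangle\le\sqrt{dF}.\tag{4}$$

Let $\mathcal T=\min\{\sqrt{md},\ pd/\phi\}$. We must show that the excess risk is $\Omega(k\mathcal T)$.

**Case 1: $\mathcal T\le1024\,pd/c$.** Take $\alpha=0$ and $n=\min\{cm,\ p^2d\}\ge1$. Then $S^l=Y_l$ and $F\le1500\,cn$. By (4), $\mathbb E\mathcal G(\hat\theta)\le\sqrt{nd}/72$.

Let $U=X^\top Y$ and $t=\|U\|_F/\sqrt{nd}$. Given $X$, the matrix $U$ is a sum of $md$ independent symmetric terms. Each has norm 1 with probability $\eta$ and is zero otherwise. Thus $\mathbb Et^2=1$ and $\mathbb Et^4\le3+1/(nd)\le4$. Since $t^2/\max\{t,1\}\ge t^2-t^4/6$ for $t\geq 0$,

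$$\mathbb E\big[t^2/\max\{t,1\}\big]\ge1/3.\tag{5}$$

Expanding the square also gives $\mathbb E\sum_{j,l}|Y_{jl}|\langle x_j,U_l\rangle^2\le nd(1+n/p)$, and our choice of $n$ ensures $1+n/p\le2\sqrt{nd}$. The feasible point $\theta=U/(6\sqrt{nd}\max\{t,1\})$ therefore has

$$\mathbb E\mathcal G(\theta)\ge\frac{\sqrt{nd}}{18}-\frac{1+n/p}{72}\ge\frac{\sqrt{nd}}{36}.$$

The excess risk is at least $k\sqrt{nd}/72=k\min\{\sqrt{cmd},\ pd\}/72=\Omega(k\mathcal T)$.

**Case 2: $\mathcal T>1024\,pd/c$.** Take $\alpha=1/(2\sqrt d)$ and $n=cp\mathcal T\ge1024\,p^2d$. Since $\sqrt{md}\ge\mathcal T\ge pd$, we have $\eta\le cp\sqrt{d/m}\le c$. Each of $n\eta$, $n\phi$ and $n\delta'$ is at most $cp^2d$. Hence $F\le p^2d/256$.

The feasible point $\theta_l=\alpha\omega_l$ has expected gain $dn\alpha^2/(2p)=n/(8p)$. We show that $\hat\theta$ achieves at most half of this.

For a smooth function $h$ on the sphere and uniform $\omega$, the divergence theorem gives

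$$\mathbb E\nabla h(\omega)=(p-1)\,\mathbb E[\omega h(\omega)],$$

where $\nabla$ is the tangential gradient. Fix $X$, and apply this to $h_y(\omega_l)=\Pr(Y_l=y\mid X,\omega_l)$. Its gradient is $h_y\cdot(Z^l)^\top S^l\alpha$, with $S^l$ evaluated at $y$. Given $(X,Y_l)$, the output $\hat\theta$ is independent of $\omega_l$. Take the inner product with $\mathbb E[\hat\theta_l\mid X,Y_l=y]$, sum over $y$ and $l$, and average over $X$. By (4),

$$\sum_l\mathbb E\langle\hat\theta_l,\omega_l\rangle=\frac\alpha{p-1}\sum_l\mathbb E\langle\hat\theta_l,(Z^l)^\top S^l\rangle\le\frac{\sqrt F}p\le\frac{\sqrt d}{16}.$$

Given $\omega$, the vector $X^\top Y_l$ has mean $(n\alpha/p)\,\omega_l$ and total variance at most $n$. So

$$\mathbb E\mathcal G(\hat\theta)\le\mathbb E\langle\hat\theta,X^\top Y\rangle\le\frac{n\alpha}p\cdot\frac{\sqrt d}{16}+\sqrt{nd}\le\frac n{16p}.$$

The excess risk is at least $kn/(16p)=ck\mathcal T/16$. ∎

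### A.3 Proof of Theorem 2

We use two standard facts here and in A.4.

- Suppose $T'$ pairs of statistics are released adaptively. If each statistic has Euclidean sensitivity at most 1 and Gaussian noise of scale $\rho\sqrt{T'}$, the result is $(\epsilon,\delta)$-DP. Indeed, Rényi composition (Mironov, 2017) gives the privacy parameter $\rho^{-2}+2\rho^{-1}\sqrt{\log(1/\delta)}\le\epsilon$.
- We have $\mathbb E\|\mathcal N^{d\times d}\|=O(\sqrt d)$, and $\|\mathcal N^{d\times d}\|=O(\sqrt d+t)$ with probability at least $1-4e^{-t^2}$ (Vershynin, 2018, Section 4.4).

Privacy follows from the first fact.

Put $f_j=x_j-\tilde x_j$ and $f'_j=x_j+\tilde x_j$. For the protocol without download, take $\tilde x_j=0$ and $\beta=1$. Up to a constant, the server's objective is $\mathcal L$ plus a centered Gaussian process. The excess risk is at most twice the expected supremum of this process.

The noise in (1), if present, contributes $O(\sigma\sqrt{pd})$. The linear per-item noise contributes at most $\sigma\beta\sqrt{md}$. The quadratic per-item noise is $\sigma/2$ times

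$$\sum_j(\theta^\top f_j)^\top\mathcal N_j^{d\times d}(\theta^\top f_j').$$

The increment of this sum between $\theta,\theta'\in\Theta$ has variance at most

$$2\sum_j\Big(2\|(\theta-\theta')^\top f_j\|+\beta\|(\theta-\theta')^\top f'_j\|\Big)^2.$$

This is dominated by the increment variance of $\langle\theta,\sum_j(4f_j\gamma_j^\top+2\beta f'_j\gamma_j'^\top)\rangle$, where $\gamma_j,\gamma'_j$ are independent standard Gaussian vectors. By the Sudakov–Fernique inequality, the expected supremum of the sum is at most $\beta\sqrt{32md}$.

For the last claim, take $\beta=\min\{1,\sqrt{p/m}\}$. ∎

### A.4 Proof of Theorem 3

**Privacy.** The matrices $M,Q$ are functions of earlier releases. Given those releases, the weights of an example depend only on that example. We have $w_i\le1$ and

$$w_i\,u_i^\top Q^{-1}u_i=\tfrac12w_i\big(\|u_i\|^2+u_i^\top M^{-1}u_i\big)\le1.$$

After rescaling by $Q^{-1/2}$, both statistics in Step 2 therefore have sensitivity at most 1, jointly over all items. The same holds in Step 3. There are $T+1$ pairs in total, so the first fact in A.3 applies.

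**The per-item statistics.** Let $\kappa_j^t=2\sigma\|\mathcal N^{d\times d}\|$ for the matrix drawn for item $j$ at step $t$. Let $\mathcal E$ be the event that every $\kappa_j^t$ is at most $\tau/(8T)$. For large $K_1$, we have $\Pr(\mathcal E)\ge1-1/D$ and $\mathbb E\kappa_j^t\le\tau/(8T)$.

Using the final weights, define

$$\bar A_j=\sum_{i\in\Omega_j}(1-r_i)u_iu_i^\top,\qquad\bar b_j=\sum_{i\in\Omega_j}(1-r_i)y_iu_i,\qquad B_j=A_j+\frac\tau mI.$$

**Lemma 2.** *(a) On $\mathcal E$, we have $\hat A_j-\bar A_j\succeq-B_j/4$, and at most $2\tau$ examples in $\Omega_j$ have $r_i>0$.*

*(b) For fixed $v$ with $\|v\|\le1$, the vector $\zeta_j=(\hat A_j-\bar A_j)v-(\hat b_j-\bar b_j)$ is centered, and $\mathbb E\zeta_j\zeta_j^\top\preceq\tau B_j$.*

*Proof.* Drop the index $j$, and write $M_t,Q_t$ for the matrices at step $t$. We have $Q_t\preceq2M_t$ and $Q_t\preceq2I$. Thus $P$ equals the positive semidefinite matrix $P^0=M_t^{-1/2}(\sum_iw_iu_iu_i^\top)M_t^{-1/2}$ plus an error of norm at most $\kappa^t$. It follows that $P_+\preceq P+\kappa^tI\preceq P^0+2\kappa^tI$, and so

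$$M_{t+1}\preceq(1+2\kappa^t/\tau)M_t+\frac1\tau\sum_iw_iu_iu_i^\top.$$

The weights of each example sum to at most 1 over all steps. By induction,

$$M_t\preceq\frac B\tau\prod_{t'<t}(1+2\kappa^{t'}/\tau).$$

The product is at most $e^{1/4}\le2$ on $\mathcal E$. Its factors are independent, so its expectation is also at most 2.

For (a), on $\mathcal E$ we get $\hat A-\bar A\succeq-\sum_t\kappa^tM_t\succeq-B/4$. An example that ends with $r_i>0$ had $w_iu_i^\top M_t^{-1}u_i=1$ at every step. If there were more than $2\tau$ such examples, then $\operatorname{tr}P_+\ge2\tau-d\kappa^t\ge\tau$ at every step, and $\det M_t$ would double each time. This is impossible, because

$$\det M_T/\det M_0\le(2+2mD)^d<2^T.$$

For (b), write $\zeta=\sigma\sum_tQ_t^{1/2}(\mathcal N^{d\times d}Q_t^{1/2}v-\mathcal N^d)$. This is a sum of martingale differences. Since $\operatorname{Cov}(\mathcal N^{d\times d}a)\preceq2\|a\|^2I$, term $t$ has conditional covariance at most $5\sigma^2Q_t\preceq10\sigma^2M_t$. Hence $\mathbb E\zeta\zeta^\top\preceq20\sigma^2TB/\tau\preceq\tau B$. ∎

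**The surrogate loss.** Let $\tilde{\mathcal L}$ be the server's objective with exact rows and without the noise of Step 3. Let $\xi$ be the largest absolute difference between the two objectives on $\Theta$. Rounding changes each example's term by at most $2/D$, so $\mathbb E\xi\le2g+O(g\sigma\sqrt{pd})$.

Put $\psi_i=x_{j_i}\otimes u_i$. Let $H$ and $\tilde H$ be the Hessians of $\mathcal L$ and $\tilde{\mathcal L}$. Let $H'_j=\sum_{i\in\Omega_j}r_i\psi_i\psi_i^\top$ and $H'=\sum_jH'_j\preceq H$. Then

$$\tilde H=H-H'+g\sum_{j\in J}H_j'+\sum_jx_jx_j^\top\otimes(\hat A_j-\bar A_j),\qquad\sum_jx_jx_j^\top\otimes B_j\preceq H+\tau I.\tag{6}$$

**Curvature.** Condition on an outcome of Step 2 in $\mathcal E$. The set $J$ is independent of this outcome. So $g\sum_{j\in J}H_j'$ has mean $H'$, and is a sum of independent positive semidefinite terms of norm at most $2g\tau$.

We use the matrix Chernoff bound (Tropp, 2012): if independent positive semidefinite $N\times N$ matrices have norm at most $L$ and their sum has mean $I$, then the sum is $\succeq\frac34I$ except with probability $Ne^{-1/(32L)}$.

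Take $\lambda=64g\tau\Lambda$. Add $\lambda I$ to our sum, in small deterministic pieces, and conjugate by $(H'+\lambda I)^{-1/2}$. With $L=2g\tau/\lambda$, we obtain $g\sum_{j\in J}H_j'\succeq\frac34H'-\frac\lambda4I$ except with probability $1/D$. By (6) and Lemma 2(a), with overall probability at least $1-2/D$, the event $\mathcal E$ holds and

$$\tilde H\succeq\tfrac12H-\tfrac12\lambda I.\tag{7}$$

**Gradient error.** Let $\theta^*$ minimize $\mathcal L$ on $\Theta$. Write $\zeta=\nabla\tilde{\mathcal L}(\theta^*)-\nabla\mathcal L(\theta^*)=\zeta'+\zeta''$, where

$$\zeta'=\sum_jx_j\otimes\zeta_j,\qquad\zeta''=g\sum_{j\in J}f_j-\sum_jf_j,\qquad f_j=\sum_{i\in\Omega_j}r_i\big(\langle\theta^*,\psi_i\rangle-y_i\big)\psi_i.$$

Here $\zeta_j$ is taken at $v=\theta^{*\top}x_j$. The $\zeta_j$ are independent across items, so Lemma 2(b) and (6) give $\mathbb E\zeta'\zeta'^\top\preceq\tau(H+\tau I)$.

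On $\mathcal E$, Cauchy–Schwarz gives $f_jf_j^\top\preceq8\tau H_j'$. The conditional second moment of $\zeta''$ is then at most $g\sum_jf_jf_j^\top\preceq8g\tau H$. Therefore

$$\mathbb E\big[\mathbf 1_{\mathcal E}\,\zeta^\top(H+\lambda I)^{-1}\zeta\big]\le18\,g\tau pd.\tag{8}$$

**Excess risk.** Let $\Delta=\hat\theta-\theta^*$ and $a=\langle\nabla\mathcal L(\theta^*),\Delta\rangle$. Then $\|\Delta\|\le2$, and $a\ge0$ by optimality of $\theta^*$. When (7) holds,

$$2\xi\ge\tilde{\mathcal L}(\hat\theta)-\tilde{\mathcal L}(\theta^*)\ge a+\langle\zeta,\Delta\rangle+\tfrac14\Delta^\top H\Delta-\lambda.$$

Moreover, $|\langle\zeta,\Delta\rangle|\le\frac18\Delta^\top(H+\lambda I)\Delta+2\zeta^\top(H+\lambda I)^{-1}\zeta$. Combining the two inequalities,

$$\mathcal L(\hat\theta)-\mathcal L(\theta^*)\le4\big(a+\tfrac18\Delta^\top H\Delta\big)\le8\xi+6\lambda+8\,\zeta^\top(H+\lambda I)^{-1}\zeta.$$

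The excess loss never exceeds $2D$, so the failure event contributes at most 4. By (8), the excess risk is $O(g\tau(pd+\Lambda))$. Since $\tau=O(\rho d^2\Lambda^2)$ and $g\le2m/s$, this is $O(\rho\,pd^3\Lambda^3m/s)$.

For the bound on $R(C)$, take the largest $s$ that fits the budget, or use Theorem 2 if it gives less. If even one row does not fit, then $C=O(p\Lambda)$ and Theorem 2 alone gives the bound. ∎

### A.5 Proof of Corollary 1

Use the instance of A.2 with $\alpha=0$ and $n=cm$. Then $F\le1500\,cn\le n/72^2$.

(a) The hinge loss is linear on $\Theta$, and the gain is $\langle\theta,U\rangle$ with $U=X^\top Y$. By (5), which needs only $nd\ge1$, the optimal expected gain is $\mathbb E\|U\|_F\ge\sqrt{nd}/3$. By (4), the protocol gains at most $\sqrt{nd}/72$. Its excess risk is therefore $\Omega(k\sqrt{nd})=\Omega(\sqrt{md}/\epsilon)$.

(b) Take $d=1$, so that the target is $kU$, and write the estimate as $ka$. By Lemma 1,

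$$\mathbb E\|a-U\|^2\ge n+\mathbb E\|a\|^2-2\sqrt{F\,\mathbb E\|a\|^2}\ge n-F\ge n/2.$$

Multiplying by $k^2$ gives $\Omega(m/\epsilon^2)$. ∎
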